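# Where Muon Is Fast and Where It Stalls: A Rank-Geometric Perspective on River Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon often makes rapid progress early in training and then slows down, and a late switch to Adam has been reported to beat learning-rate decay. The existing river–valley account assumes that the iterates are aligned with fixed singular vectors, and it does not decide whether a better schedule could replace the switch. We determine the limiting trajectory of stochastic Muon with momentum in a stiff valley, without alignment, when gradient noise in the sharp directions dominates. The valley may be curved and the loss nonconvex. Muon follows an explicit descent flow confined to a *fast space*, which is spanned by the products of left and right null vectors of the maximal-rank matrices among the sharp directions. This space can be the whole river, a proper part of it, or zero. In straight valleys, the remaining river directions stay slow under every predetermined, bounded learning-rate and momentum schedule. Adam has a different fast space. Consequently, there is a convex problem of stiffness $\lambda$ on which Muon followed by Adam locates the minimizer in $O(1)$ steps, while Adam alone and every spectral reweighting of the momentum need $\Omega(\lambda/\log\lambda)$ steps under every bounded learning-rate schedule.

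## 1 Introduction

Muon [1] replaces the momentum matrix by its polar factor. Shen et al. [2] document a "fast-then-slow" pattern in its training curves and raise three questions:

- When is Muon preferable to Adam [3]?
- Why is its advantage concentrated early in training?
- Does changing the optimizer achieve something that changing the schedule cannot?

They study these questions on river–valley landscapes [4], where stiff *hill* directions surround a flat *river*. Their trajectory results hold on a three-dimensional invariant manifold. Their general results cover one or two steps, with momentum nearly aligned with the singular vectors of the target. In both settings Muon is essentially sign descent on singular values, and its late-stage obstacle is overshooting.

Without alignment there is a second obstacle. Write the momentum as $Y+R$, with a large hill part $Y$ and a small river gradient $R$. To leading order, the Muon update is
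$$\operatorname{msign}(Y)+\operatorname{msign}(\Pi_YR),$$
where $\Pi_Y$ removes the column space and the row space of $Y$. The hill force therefore hides the river directions that share a column or row space with it. As $Y$ fluctuates, the first term averages out and the hidden directions change. What matters is which directions are hidden by *every* typical $Y$.

We turn this observation into three results.

1. **A law of motion along the river (Theorem 4.3).** For an arbitrary space of hill directions, Muon converges to an explicit flow that moves only in the associated fast space. In a straight convex valley, it quickly minimizes the loss over that space and then reaches a plateau.
2. **Bounded schedules do not remove the plateau (Theorem 5.1).** The lower bounds allow decay, restarts and time-varying momentum.
3. **Switching can remove it (Theorems 6.1 and 6.2).** We derive the corresponding law for Adam and exhibit a valley in which the two fast spaces are complementary.

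We work with exact polar factors, Gaussian gradient noise and fixed dimension. The laws of motion are limit theorems. The lower bounds are quantitative and assume a cap on the learning rate.

## 2 Related Work

**Dynamics of Muon.** Ma et al. [5] prove condition-number-free rates in problems whose dynamics decouple spectrally. Gonon et al. [6] show that the condition number alone does not predict Muon's speed on quadratics. Closest to us, Paquette et al. [7] derive high-dimensional learning curves for stochastic Muon on least squares with Kronecker-structured Gaussian data. They find square-root preconditioning on some modes and slower progress on others. Chen et al. [8] and Xie [9] also study how gradient noise changes the effect of orthogonalization. We fix the dimension and let the stiffness grow, which allows arbitrary hill spaces and curved valleys.

**Valley geometry.** Wen et al. [4] analyze SGD in a river valley with noise in the hill directions, and our noise model follows theirs. Lu et al. [10] study momentum in this landscape. Kim et al. [11] observe empirically that orthogonalization enlarges the river component of the update. A valley whose wall and slope are rank-one matrices with orthogonal singular vectors is solved in [12]. Wu et al. [13] report that leading Hessian eigenvectors of networks are nearly low rank when reshaped into matrices, which motivates attention to the rank of the hills.

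**Mathematical ingredients.** The orthogonal complement of our fast space is Draisma's space of *rank-neutral directions* [14, 15], introduced to study maximal spaces of singular matrices. That it contains the hill space goes back to Flanders [16]. The expansion above comes from the classical subdifferential of the nuclear norm [17]. Our passage to a differential inclusion follows the usual pattern of stochastic approximation [18]. All the facts we use are proved below.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. If $Y=\sum_is_iu_iv_i^\top$ is a compact SVD with decreasing singular values $s_i=s_i(Y)$, then $\operatorname{msign}Y=\sum_iu_iv_i^\top$.

**Muon and Adam.** Given stochastic gradients $G_t\in\mathbb R^{m\times n}$, both methods use
$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad X_{t+1}=X_t-\eta_tU_t,\qquad 0\le\beta<1.$$
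For Muon, $U_t$ is any polar factor of $M_t$, meaning that
$$\|U_t\|\le1,\qquad\langle M_t,U_t\rangle=\|M_t\|_*.$$
For Adam, with entrywise operations and $\beta^2<\beta_2<1$,
$$Q_t=\beta_2Q_{t-1}+(1-\beta_2)G_t^2,\qquad U_t=M_t/\sqrt{Q_t}.$$
Buffers start at zero. Adam's bias correction can be absorbed into $\eta_t$.

## 4 Stochastic River–Valley Model

### 4.1 Problem Setting

Let $g:\mathbb R^{m\times n}\to\mathbb R$ and $c:\mathbb R^{m\times n}\to\mathbb R^k$ be $C^2$, and consider
$$\mathcal L(X)=g(X)+\frac\lambda2|c(X)|^2 .$$
The *river* is $\mathcal R=\{c=0\}$, and $g$ is the *river loss*. Put $A_Xy=\sum_ly_l\nabla c_l(X)$. The *hill space* at $X$ is $H_X=\operatorname{range}A_X$.

We assume that, on a neighborhood of $\mathcal R$, the map $A_X$ is injective and the largest rank of a matrix in $H_X$ is a constant $\rho$. The valley is *straight* if $c$ is affine, and we then drop the subscript $X$.

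The stochastic gradient is
$$G_t=\nabla\mathcal L(X_t)+\sigma A_{X_t}\xi_t+\sigma_0Z_t .$$
Here $\xi_t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, the matrix $Z_t$ has standard Gaussian entries, and all draws are independent. The background noise level $\sigma_0\ge0$ is fixed, while the hill noise level $\sigma$ is large.

Two scalings are natural. Regression with features of size $\sqrt\lambda$ and unit label noise gives $\sigma=\sqrt\lambda$. Multiplying a noisy hill loss by $\lambda$ gives $\sigma=\lambda$.

**Definition 4.1 (Fast and slow spaces).** A matrix $Y\in H$ is *regular* if it has the maximal rank $\rho$. Let $\Pi_Y$ be the orthogonal projection onto $\operatorname{span}\{uv^\top:Y^\top u=0,\ Yv=0\}$. Define
$$\mathcal F(H)=\sum_{Y\text{ regular}}\operatorname{range}\Pi_Y,\qquad \mathcal S(H)=\big(H+\mathcal F(H)\big)^\perp .$$

Almost every matrix in $H$ is regular. Muon's motion will be governed by the function
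$$N_X(R)=\mathbb E\big[\|\Pi_Y(R+\bar Z)\|_*-\|\Pi_Y\bar Z\|_*\big],\qquad Y=A_X\xi_0,\quad \bar Z=\sigma_0\sqrt{\tfrac{1-\beta}{1+\beta}}\,Z_0 .$$
If $\sigma_0=0$, this is a seminorm that does not depend on the momentum.

**Lemma 4.2.** We have $\mathcal F(H_X)\perp H_X$. The function $N_X$ is convex and depends only on the projection of $R$ onto $\mathcal F(H_X)$. It is positive if that projection is nonzero and vanishes otherwise. In particular, all its subgradients lie in $\mathcal F(H_X)$.

Thus the tangent space of the river splits as $H^\perp=\mathcal F\oplus\mathcal S$.

### 4.2 Dynamics Analysis

**The stiff regime.** Fix $g,c,\Sigma,\sigma_0$, the momentum parameters and a horizon $\tau_{\max}$. Measure time by $\tau_t=\sum_{j<t}\eta_j$, and let $X(\tau)$ interpolate the iterates linearly. We consider a sequence of runs with predetermined schedules $0\le\eta_t\le\bar\eta$ that reach $\tau_{\max}$, such that
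$$\varepsilon:=\max\Big\{\bar\eta,\ \frac1\sigma,\ \frac{\lambda\bar\eta}{\sigma}\Big\}\to0,\qquad X_0\to x_0\in\mathcal R,\qquad \frac{\lambda c(X_0)}\sigma\to0 .$$
If the valley is curved and $\beta>0$, we also require $\sigma\bar\eta\to0$. For $\sigma=\sqrt\lambda\to\infty$, all the step-size conditions reduce to $\bar\eta=o(\lambda^{-1/2})$. For comparison, constant-step SGD is stable only for $\eta=O(1/\lambda)$.

**Theorem 4.3 (Muon's motion along the river).** Let $\mathcal X$ be the set of Lipschitz curves $x:[0,\tau_{\max}]\to\mathcal R$ with $x(0)=x_0$ and
$$\dot x\in-\partial N_x\big(\nabla g(x)\big)\qquad\text{almost everywhere}. \tag{1}$$
In the stiff regime, Muon satisfies
$$\inf_{x\in\mathcal X}\ \sup_{\tau\le\tau_{\max}}|X(\tau)-x(\tau)|\to0\quad\text{in probability}.$$
Moreover, $\sup_{t:\tau_t\le\tau_{\max}}\mathbb P\big(\lambda|c(X_t)|>\delta\sigma\big)\to0$ for every $\delta>0$.

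The last assertion says that the hill loss is $o_{\mathbb P}(\sigma^2/\lambda)$. It is therefore negligible when $\sigma=\sqrt\lambda$.

**Corollary 4.4 (Fast phase and plateau).** Suppose that the valley is straight and that $g$ is strictly convex with bounded sublevel sets. Let $x_\infty$ minimize $g$ over $x_0+\mathcal F$. For every $\delta>0$ there is $\tau_\delta$ such that, for every $\tau_{\max}>\tau_\delta$,
$$\mathbb P\Big(\sup_{\tau_\delta\le\tau\le\tau_{\max}}|X(\tau)-x_\infty|\le\delta\Big)\to1 .$$
If $\sigma_0=0$ and $g$ is strongly convex, then $\tau_\delta$ can be chosen independently of $\delta$.

For $\sigma\le\lambda$, a small constant multiple of $\sigma/\lambda$ is an admissible learning rate. Muon then reaches the plateau in $O(\lambda/\sigma)$ steps. The plateau is the minimum of $g$ on the river exactly when the minimizer lies in $x_0+\mathcal F$.

**Examples.** For $n\times n$ matrices, Definition 4.1 gives the following.

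| Hill space $H$, of dimension $k$ | Fast space | $\dim\mathcal S$ |
|---|---|---|
| Contains an invertible matrix | $\{0\}$ | $n^2-k$ |
| All regular matrices have column space $\mathsf U$ and row space $\mathsf V$ | $\mathsf U^\perp\otimes\mathsf V^\perp$ | $2\rho n-\rho^2-k$ |
| All matrices with columns in a proper subspace $\mathsf U$ | $H^\perp$ | $0$ |
| All skew-symmetric matrices, $n\ge3$ odd | $H^\perp$ | $0$ |

In the third row, the left kernel is always $\mathsf U^\perp$, and every vector lies in the right kernel of some regular matrix. In the fourth, every $v\ne0$ spans both kernels of some regular matrix, and the matrices $vv^\top$ span the symmetric matrices.

The second row is the fast-then-slow case. It includes a single singular spike, and also fewer than $n$ rank-one spikes with linearly independent left factors and linearly independent right factors. With $\sigma_0=0$ and $g=\frac12|X-X^\star|^2$, the singular values of the fast block of $X-X^\star$ decrease at unit speed until they vanish. The piecewise-linear motion found in [2] thus survives without alignment, but only on this block.

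The outcome cannot be read off the Hessian spectrum. A single hill $e_1e_1^\top$ leaves $(n-1)^2$ fast directions, whereas the single hill $I/\sqrt n$ leaves none. Adding hills can even help. Enlarging $\operatorname{span}(e_1e_1^\top)$ to the whole first row makes the rest of the first column fast.

The unfactorized mixed-spectrum loss of [2] has our form when its structured covariance is multiplied by $\lambda$. If that covariance is positive definite, then $I\in H$, and under our noise model Muon has no fast direction. If only the spike component is stiff, the second row applies with $\rho=n/3$.

## 5 The Plateau under General Schedules

Theorem 4.3 concerns small steps and bounded values of $\sum_t\eta_t$. We now drop both restrictions and also let the momentum vary:
$$M_t=\beta_tM_{t-1}+G_t,\qquad 0\le\beta_t\le\bar\beta\le1,\qquad0\le\eta_t\le\bar\eta. \tag{2}$$
For constant $\beta_t$, this rescales the buffer and leaves Muon unchanged. In an *adaptive* schedule, $\beta_t$ is chosen before $G_t$ is drawn and $\eta_t$ may be chosen afterwards. Both may use full knowledge of the loss. The memory length over $T$ steps is $J=\min\{T,1/(1-\bar\beta)\}$.

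**Theorem 5.1 (Slow directions stay slow).** Let the valley be straight, let $g$ be Lipschitz, and fix $X_0$.

**(i)** Suppose that $YY^\top Y\in H$ for all $Y\in H$. For every $\lambda$, every $\sigma\ge2$ and every adaptive schedule, Muon satisfies
$$\mathbb E\max_{t\le T}\big|\operatorname{Proj}_{\mathcal S}(X_t-X_0)\big|\le C\,\bar\eta\,TJ\,\frac{\log\sigma}\sigma .$$
The constant depends only on $A,\Sigma,\sigma_0$ and the Lipschitz constant of $g$.

**(ii)** Let $H$ be arbitrary, let $\sigma=\lambda\to\infty$, and let $T\le\lambda^{1/(3\rho+2)}$. Take any predetermined schedules with $\bar\eta=\bar\beta=1$. Let $\hat X_t$ be the run with the same start and schedules but with $g=0$, $\sigma_0=0$ and update $\operatorname{msign}(\hat M_t)$. The two runs can be coupled so that
$$\max_{t\le T}\big|\operatorname{Proj}_{\mathcal S}(X_t-\hat X_t)\big|\to0\quad\text{in probability}.$$

The hypothesis of (i) holds for blocks $\mathsf U\otimes\mathsf V$ and for spans of mutually orthogonal projections.

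For other hill spaces, $\operatorname{msign}Y$ can have a slow component, so the slow coordinates may move. Part (ii) says that this motion ignores the river loss. Given two river losses whose minimizers have different slow components, no schedule approximates both minimizers arbitrarily well with probability above $1/2+o(1)$ in this many steps.

## 6 Switching: Muon as the First Stage

Adam also has a fast space, but it is determined by coordinates. In a straight valley, call an entry $(i,j)$ *free* if it vanishes in every matrix of $H$. Let $\psi(u)$ be the mean stationary update of scalar Adam fed with independent $\mathcal N(u,1)$ gradients. This function is continuous, odd and positive for $u>0$ (Appendix A.2).

**Theorem 6.1 (Adam's motion along the river).** Let the valley be straight and let $\sigma_0>0$. The conclusions of Theorem 4.3 hold for Adam, with (1) replaced by
$$\dot x_{ij}=-\psi\big(\partial_{ij}g(x)/\sigma_0\big)\ \text{ on free entries},\qquad \dot x_{ij}=0\ \text{ on all others}. \tag{3}$$

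Neither fast space contains the other in general, and the two can be complementary. On $3\times3$ matrices, take $\Sigma=I$, $\sigma_0=1$, $X_0=0$ and
$$c(X)=(X_{11},\ X_{22}+X_{32},\ X_{23}+X_{33}),\qquad g(X)=\sqrt{1+|X-X^\star|^2},\qquad X^\star=\begin{pmatrix}0&1&0\\0&1&0\\0&-1&0\end{pmatrix}. \tag{4}$$
The loss is convex with unique minimizer $X^\star$. Its hill space, Muon's fast space and Adam's fast space consist, respectively, of the matrices
$$\begin{pmatrix}y_1&0&0\\0&y_2&y_3\\0&y_2&y_3\end{pmatrix},\qquad\begin{pmatrix}0&0&0\\0&a&b\\0&-a&-b\end{pmatrix},\qquad\begin{pmatrix}0&*&*\\ *&0&0\\ *&0&0\end{pmatrix}.$$
Indeed, a regular hill matrix has left null vector $(0,1,-1)$ and right null vector $(0,-y_3,y_2)$.

A *spectral optimizer* uses (2) and an update $U_t=\sum_if_iu_iv_i^\top$, where $u_i,v_i$ come from a full SVD of $M_t$. The weights $f_i\in[-1,1]$ may depend on everything observed and on the loss. Up to a constant in $\bar\eta$, this class includes Muon and its Newton–Schulz approximations. It also includes momentum SGD with steps of norm at most $\bar\eta$, and any switching among these methods.

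**Theorem 6.2 (A switch that no bounded schedule replaces).** Consider problem (4).

**(i)** For every $\delta\in(0,1)$ there are $\varepsilon_0,\tau_*>0$ with the following property. Suppose that $\max\{\eta,1/\sigma,\lambda\eta/\sigma\}\le\varepsilon_0$. Run Muon and then Adam, each for $\lceil\tau_*/\eta\rceil$ steps at learning rate $\eta$. With probability at least $1-\delta$, the output $X$ satisfies
$$|X-X^\star|\le\delta,\qquad \mathcal L(X)-\mathcal L(X^\star)\le\delta\,(1+\sigma^2/\lambda).$$

**(ii)** For $\sigma\ge2$, every spectral optimizer with every adaptive schedule satisfies
$$\mathbb P\Big(\min_{t\le T}|X_t-X^\star|\le\tfrac12\Big)\le C\,\bar\eta\,TJ\,\frac{\log\sigma}\sigma .$$
Adam satisfies the same bound under every adaptive learning-rate schedule, with $J=1$ and $C$ depending on $\beta,\beta_2$.

Outside the ball in (ii), the excess loss is greater than $0.1$. For a common peak learning rate $\bar\eta=\varepsilon_0\sigma/\lambda$ and a fixed $\bar\beta<1$, we obtain the following step counts.

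| Hill noise | Criterion | Muon, then Adam | Adam or any spectral optimizer |
|---|---|---|---|
| $\sigma=\lambda$ | distance to $X^\star$ | $O(1)$ | $\Omega(\lambda/\log\lambda)$ |
| $\sigma=\sqrt\lambda$ | full loss $\mathcal L$ | $O(\sqrt\lambda)$ | $\Omega(\lambda/\log\lambda)$ |

In the first row, even unrestricted momentum schedules leave spectral optimizers with a lower bound of $\Omega(\sqrt{\lambda/\log\lambda})$. Adam helps here because it resolves directions that the hills hide from every spectral optimizer. A switch to momentum SGD with bounded steps would not help.

## 7 Conclusion

In a stiff noisy valley, Muon is fast exactly on the space generated by the null vectors of the regular hill forces. This determines whether it has an early advantage, where that advantage ends, and which of the remaining directions Adam can resolve. We have not determined the exact duration of the slow phase. Rates for Theorem 4.3 in growing dimension, and the law of motion when the hill force exceeds the hill noise, also remain open.

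## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
2. T. Shen, R. Shi, J. Yang, J. Ma, J. Teng, Z. Ma. Towards understanding the power and limits of the Muon optimizer: A river-valley perspective. arXiv:2606.21514.
3. D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
4. K. Wen, Z. Li, J. Wang, D. Hall, P. Liang, T. Ma. Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192.
5. J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
6. A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.
7. E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
8. X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.
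9. X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.
10. M. Lu et al. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957.
11. J. Kim et al. AMUSE: Anytime Muon with stable gradient evaluation. arXiv:2605.22432.
12. *The nature of optimization in deep learning*, Appendix C. arXiv:2612.12284.
13. Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: Understanding common structure of Hessian in neural networks. arXiv:2010.04261.
14. J. Draisma. Small maximal spaces of non-invertible matrices. *Bull. London Math. Soc.*, 2006.
15. Y. Li, Y. Qiao. On rank-critical matrix spaces. arXiv:1702.08665.
16. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
17. G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.
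18. M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
19. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

## Appendix A. Additional Details for Section 4

Constants $C$ may change from line to line. They never depend on $\lambda$, $\sigma$, $t$ or the schedule. We extend the noise sequences independently to negative times and set $G_t=0$ for $t<0$.

### A.1 Basic Geometry

**Proof of Lemma 4.2.** Let $Y$ be regular, let $B\in H$, and let $u,v$ be unit left and right null vectors of $Y$. Compress $Y+zB$ to the singular vectors of $Y$ together with $u$ and $v$. The resulting $(\rho+1)\times(\rho+1)$ determinant is
$$z\,(u^\top Bv)\prod_{i\le\rho}s_i(Y)+O(z^2).$$
It vanishes identically because $\rho$ is the maximal rank. Hence $u^\top Bv=0$, and $\mathcal F\perp H$.

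Convexity of $N_X$ is clear. Since $\operatorname{range}\Pi_Y\subset\mathcal F$, the function depends only on $\operatorname{Proj}_{\mathcal F}R$. If this projection is nonzero, then $\Pi_YR\ne0$ for some regular $Y$. The same holds on an open subset of $H$, because $\Pi_Y$ is continuous on matrices of rank $\rho$. Finally, the triangle inequality gives
$$\tfrac12\big(\|a+z\|_*+\|a-z\|_*\big)-\|z\|_*\ge\big(\|a\|_*-\|z\|_*\big)_+ . \tag{5}$$
Apply this with $a=\Pi_YR$ and $z=\Pi_Y\bar Z$. Since $\bar Z$ is symmetric and has zero in its support, $N_X(R)>0$. ∎

**Lemma A.1 (Splitting the polar factor).** Let $Y$ have rank $\rho$, put $s=s_\rho(Y)$, and let $U$ be any polar factor of $Y+R$. Then
$$U=\operatorname{msign}Y+\Pi_YU+E,\qquad|E|\le\frac{4|R|}s,\qquad0\le\|\Pi_YR\|_*-\langle R,\Pi_YU\rangle\le\frac{|R|^2}s .$$

**Proof.** Define $E$ by the first identity, and write $Y=\sum_is_iu_iv_i^\top$. Since $\Pi_YE=0$ and $\|U\|\le1$,
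$$|E|^2\le\sum_i\big(|Uv_i-u_i|^2+|U^\top u_i-v_i|^2\big)\le4\sum_i(1-u_i^\top Uv_i)\le\frac4s\langle Y,\operatorname{msign}Y-U\rangle .$$
The matrix $U'=\operatorname{msign}Y+\operatorname{msign}(\Pi_YR)$ has operator norm at most one, so $\langle Y+R,U-U'\rangle\ge0$. Combining the two inequalities gives
$$\frac s4|E|^2+\big(\|\Pi_YR\|_*-\langle R,\Pi_YU\rangle\big)\le\langle R,E\rangle\le|R||E| .$$
The bracket is nonnegative by duality. Both bounds follow. ∎

### A.2 Control of the Hill Force

This subsection treats Muon and, for straight valleys with $\sigma_0>0$, Adam.

**Adam as a function of its history.** For a scalar sequence $x=(x_j)_{j\ge0}$, put
$$\|x\|_{\beta_2}^2=(1-\beta_2)\sum_j\beta_2^jx_j^2,\qquad\Psi(x)=\frac{(1-\beta)\sum_j\beta^jx_j}{\|x\|_{\beta_2}},\qquad\Psi(0)=0 .$$
Each entry of Adam's update is $\Psi$ applied to that entry of $(G_{t-j})_{j\ge0}$. Since $\beta^2<\beta_2$, the numerator is a bounded linear functional for this norm. Therefore
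$$|\Psi|\le C,\qquad|\Psi(x)-\Psi(x')|\le C\,\frac{\|x-x'\|_{\beta_2}}{\|x'\|_{\beta_2}} . \tag{6}$$
By definition, $\psi(u)=\mathbb E\Psi(x)$ for independent $x_j\sim\mathcal N(u,1)$. This function is odd and continuous, and it tends to $1$ as $u\to\infty$. Conditionally on all the absolute values, the sign of $x_j$ has mean $\tanh(u|x_j|)$. Hence $\psi(u)>0$ for $u>0$.

**Localization.** Put $A_t=A_{X_t}$, $w_t=\lambda c(X_t)/\sigma$ and $a_t=\lambda\eta_t/\sigma\le\varepsilon$. Then
$$G_t=\sigma A_t(w_t+\xi_t)+\nabla g(X_t)+\sigma_0Z_t,\qquad w_{t+1}=w_t-a_tA_t^*U_t+O(\varepsilon a_t). \tag{7}$$
Updates are bounded, so the iterates up to the horizon lie in a fixed closed ball. Choose $r_0>0$ so that the injectivity and rank assumptions hold on the compact subset $\mathcal K$ of this ball where $|c|\le2r_0$.

If $|c(X_t)|$ exceeds $r_0$, we *freeze* $X_t$ from then on, and continue $G_t$, $U_t$ and $w_t$ by (7) without its error term. For small $\varepsilon$, this modified process stays in $\mathcal K$, satisfies (7), and has $|X_{t+1}-X_t|\le C\eta_t$. We work with it below and show in A.3 that freezing has vanishing probability.

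**Lemma A.2.** In the stiff regime, $\sup_t\mathbb E\cosh|w_t|\to1$.

**Proof.** Fix an integer $K\ge1$, and take $t\ge K$ and $K\varepsilon\le1$. Constants do not depend on $K$.

*Step 1: decouple the recent noise.* Put $\bar w=w_{t-K}$ and $\bar A=A_{t-K}$. Let $\tilde\xi_j=\xi_{t-j}$ for $j\le K$, and use fresh independent copies for $j>K$. The sequence $\tilde\xi$ is i.i.d. and independent of $(X_{t-K},\bar w)$. Define
$$e_j=G_{t-j}/\sigma-\bar A(\bar w+\tilde\xi_j),\qquad\nu_j=|\xi_{t-j}|+|Z_{t-j}|+|\tilde\xi_j| .$$
Both $A_t$ and $w_t$ change by $O(\varepsilon)$ per step. Thus
$$|e_j|\le CK\varepsilon(1+|\bar w|+\nu_j)\quad(j\le K),\qquad|e_j|\le C(j+|\bar w|+\nu_j)\quad(j>K).$$
Fix $b\in(0,1)$ with $b\ge\beta$ for Muon and $b\ge\sqrt{\beta_2}$ for Adam. Then
$$\sum_jb^j|e_j|\le C\gamma\,(|\bar w|+W),\qquad\gamma=K\varepsilon+b^{K/2},\qquad W=1+(1-\sqrt b)\sum_jb^{j/2}\nu_j . \tag{8}$$
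Jensen's inequality gives $\mathbb Ee^{2W}\le C$.

*Step 2: find a restoring force.* We claim that
$$\langle\bar A\bar w,U_t\rangle\ge\Phi-C\gamma\Lambda(|\bar w|+W) \tag{9}$$
for random variables $\Phi$ and $\Lambda\ge0$ with the following properties. Write $\bar{\mathbb E}$ for expectation given $(X_{t-K},\bar w)$. Then $\bar{\mathbb E}\Lambda^2\le C$, and for each $\theta>0$ there is $r_\theta\in(0,1]$, independent of $K$, such that
$$\bar{\mathbb E}\Phi\ge r_\theta|\bar w|\,\mathbf 1\{|\bar w|\ge\theta\}. \tag{10}$$

For Muon, $M_t/\sigma=\bar A(\bar w+\zeta)+e$, where $\zeta=(1-\beta)\sum_j\beta^j\tilde\xi_j$ and $e=(1-\beta)\sum_j\beta^je_j$. Hence
$$\langle\bar A\bar w,U_t\rangle=\|M_t/\sigma\|_*-\langle\bar A\zeta+e,U_t\rangle\ge\|\bar A(\bar w+\zeta)\|_*-\|\bar A\zeta\|_*-2\|e\|_* .$$
This is (9) with $\Lambda=1$ and $\Phi=\|\bar A(\bar w+\zeta)\|_*-\|\bar A\zeta\|_*$. The conditional mean of $\Phi$ is continuous in $(X_{t-K},\bar w)$, convex in $\bar w$ and zero at $\bar w=0$. It is positive elsewhere, by (5) and injectivity. Convexity and compactness of $\mathcal K$ give (10).

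For Adam, free entries contribute nothing to $\langle A\bar w,U_t\rangle$. For any other entry $\alpha$, put $\mu_\alpha=(A\bar w)_\alpha$ and $x'_\alpha=\big(\mu_\alpha+(A\tilde\xi_j)_\alpha\big)_j$. By (6) and (8), inequality (9) holds with
$$\Phi=\sum_\alpha\mu_\alpha\Psi(x'_\alpha),\qquad\Lambda=\sum_\alpha\frac{|\mu_\alpha|}{\|x'_\alpha\|_{\beta_2}} .$$
Let $d_\alpha>0$ be the standard deviation of $(A\xi_0)_\alpha$. Then $\bar{\mathbb E}\Phi=\sum_\alpha\mu_\alpha\psi(\mu_\alpha/d_\alpha)$. The properties of $\psi$ and injectivity of $A$ give (10).

To bound $\bar{\mathbb E}\Lambda^2$, keep only the first three terms of each denominator. For a standard Gaussian $z\in\mathbb R^3$,
$$\sup_\mu\ \mathbb E\,\frac{\mu^2}{|\mu\mathbf 1+z|^2}<\infty .$$
Indeed, the ratio is bounded on $\{|z|\le|\mu|\}$. The complement contributes at most $C\mu^2e^{-\mu^2/4}$, because $|\cdot|^{-2}$ is locally integrable in $\mathbb R^3$.

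*Step 3: apply a Lyapunov function.* Let $V(w)=\cosh|w|$. Its gradient and Hessian have norm at most $V$, and $V(\bar w)=(1+O(K\varepsilon))V(w_t)$. By (7),
$$V(w_{t+1})\le V(w_t)-a_t\frac{\sinh|\bar w|}{|\bar w|}\langle\bar A\bar w,U_t\rangle+CK\varepsilon\,a_tV(w_t).$$
Since $\sinh(u)/u$ is increasing,
$$\frac{\sinh|\bar w|}{|\bar w|}(|\bar w|+W)\le2\sinh|\bar w|+\sinh W .$$
Also $\mathbb E[\Lambda\sinh W]\le C$ by Cauchy–Schwarz, and $\sinh(u)\mathbf 1\{u\ge\theta\}\ge\cosh u-\cosh\theta$. Using (9) and (10), we obtain
$$\mathbb EV(w_{t+1})\le\big(1-a_t(r_\theta-C\gamma)\big)\mathbb EV(w_t)+a_tr_\theta\cosh\theta .$$
When $C\gamma<r_\theta$, induction gives
$$\sup_t\mathbb EV(w_t)\le\max\Big\{\cosh(|w_0|+CK\varepsilon),\ \frac{r_\theta\cosh\theta}{r_\theta-C\gamma}\Big\}.$$
Let $\varepsilon\to0$, then $K\to\infty$, then $\theta\to0$. ∎

### A.3 Averaging along the River

Let $\omega_t=(\xi_{t-j},Z_{t-j})_{j\ge0}$ be the noise history.

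**Lemma A.3.** Fix a matrix $D$ and a continuous function $f$ on $\mathcal K$. Suppose that for every $X\in\mathcal K$ and $\theta>0$ there are a neighborhood $\mathcal V$ of $X$ and a bounded measurable function $\varphi$ such that
$$\mathbb E\varphi(\omega_0)\le f(X)+\theta,\qquad\sup_{t\ge\varepsilon^{-1/2}}\mathbb P\big(X_t\in\mathcal V,\ \langle D,U_t\rangle>\varphi(\omega_t)\big)\to0 .$$
Then, for all $\tau<\tau'\le\tau_{\max}$,
$$\Big(\sum_{t:\tau_t\in[\tau,\tau')}\eta_t\big(\langle D,U_t\rangle-f(X_t)\big)\Big)_+\to0\quad\text{in probability}. \tag{11}$$

**Proof.** Shrink each $\mathcal V$ so that $f\ge f(X)-\theta$ on it, and choose a finite subcover $(\mathcal V_i,\varphi_i)$. The paths are uniformly Lipschitz. We can therefore split $[\tau,\tau')$ into finitely many fixed intervals, on each of which the iterates lie in a single, possibly random, $\mathcal V_i$.

Each $\varphi_i(\omega_t)$ is stationary. It can be approximated in $L^2$ by functions of finitely many noise draws, so its covariances tend to zero with the lag. Since $\max_t\eta_t\to0$, the variance of $\sum\eta_t\varphi_i(\omega_t)$ over each interval tends to zero.

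Times $t<\varepsilon^{-1/2}$ carry weight $O(\sqrt\varepsilon)$, and the exceptional events in the hypothesis carry expected weight $o(1)$. The sum in (11) is thus at most $2\theta\tau_{\max}+o_{\mathbb P}(1)$. Let $\theta\to0$. ∎

**Proof of Theorem 4.3.** *Step 1: decompose the momentum.* By (7), $M_t=\sigma A_ty_t+R_t$, where
$$y_t=(1-\beta)\sum_{j\le t}\beta^j(w_{t-j}+\xi_{t-j}),$$
$$R_t=(1-\beta)\sum_{j\le t}\beta^j\Big[\nabla g(X_{t-j})+\sigma_0Z_{t-j}+\sigma(A_{t-j}-A_t)(w_{t-j}+\xi_{t-j})\Big].$$
The last term contributes nothing if the valley is straight or $\beta=0$. Otherwise its contribution has expected norm $O(\sigma\bar\eta)=o(1)$.

Put $\zeta_t=(1-\beta)\sum_{j\ge0}\beta^j\xi_{t-j}$ and $\bar Z_t=\sigma_0(1-\beta)\sum_{j\ge0}\beta^jZ_{t-j}$. By Lemma A.2, uniformly for $t\ge\varepsilon^{-1/2}$,
$$\mathbb E|y_t-\zeta_t|+\mathbb E|R_t-\nabla g(X_t)-\bar Z_t|\to0 . \tag{12}$$

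*Step 2: bound the update.* Fix $D$ and $X\in\mathcal K$, and write $Y=A_X\zeta_t$ and $R=\nabla g(X)+\bar Z_t$. Let $\varphi_r(\omega_t)$ be the supremum of $\langle D,U\rangle$ over all polar factors $U$ of matrices $\sigma'A_{X'}y+R'$ with $X'\in\mathcal K$ and
$$\sigma'>1/r,\qquad|X'-X|<r,\qquad|y-\zeta_t|<r,\qquad|R'-R|<r .$$
This is a bounded, lower semicontinuous function of $(\zeta_t,\bar Z_t)$.

Almost surely $Y$ is regular, and then $A_{X'}y$ has rank exactly $\rho$ for small $r$. By Lemma A.1, every limit point of these polar factors as $r\to0$ has the form $\operatorname{msign}Y+S$, where
$$S=\Pi_YS,\qquad\|S\|\le1,\qquad\langle R,S\rangle=\|\Pi_YR\|_* .$$
Consequently,
$$\lim_{r\to0}\varphi_r\le\langle D,\operatorname{msign}Y\rangle+\|\Pi_Y(R+D)\|_*-\|\Pi_YR\|_* .$$
The first term has mean zero by symmetry. The vector $\zeta_t$ is distributed as a multiple of $\xi_0$, and $\Pi_Y$ is invariant under scaling $Y$. The right side therefore has mean
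$$f_D(X)=N_X(\nabla g(X)+D)-N_X(\nabla g(X)).$$
This function is continuous in $X$ by dominated convergence and the constant-rank assumption. By bounded convergence and (12), $\varphi_r$ satisfies the hypothesis of Lemma A.3 for small $r$. So (11) holds with $f=f_D$.

*Step 3: pass to the limit.* Realize all runs on one probability space. Every subsequence has a further subsequence along which (11) converges almost surely for all rational $D,\tau,\tau'$. Fix such an outcome.

By Arzelà–Ascoli, the paths are relatively compact. Take any uniformly convergent subsequence, with limit $x$. We may assume that its freezing times, capped at $\tau_{\max}$, converge to some $\bar\tau$. For rational $\tau<\tau'<\bar\tau$, (11) gives
$$\langle D,x(\tau)-x(\tau')\rangle\le\int_\tau^{\tau'}f_D(x(u))\,du .$$
At each point of differentiability in $(0,\bar\tau)$, it follows that $\langle D,-\dot x\rangle\le f_D(x)$ for all $D$. This is the inclusion (1).

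By Lemma 4.2, $\dot x\perp H_x$, so $c(x)=0$ on $[0,\bar\tau]$. A frozen path stops at a point with $|c|>r_0$. Hence only finitely many paths of the subsequence freeze, $\bar\tau=\tau_{\max}$, and $x\in\mathcal X$.

This proves convergence in probability and shows that freezing has vanishing probability. Lemma A.2 gives the final assertion. ∎

**Proof of Corollary 4.4.** Solutions of (1) stay in $x_0+\mathcal F$. The subgradient inequality and $N(0)=0$ give
$$\frac{d}{d\tau}g(x)\le-N(\nabla g(x)).$$
Put $\Delta=g(x)-g(x_\infty)$. For each $\theta>0$, Lemma 4.2 and compactness bound $N(\nabla g)$ below by a positive constant on $\{x\in x_0+\mathcal F:\theta\le\Delta\le\Delta(0)\}$. Thus all solutions converge to $x_\infty$ uniformly, and Theorem 4.3 applies.

If $\sigma_0=0$, then $N(R)\ge\nu|\operatorname{Proj}_{\mathcal F}R|$ for some $\nu>0$. If $g$ is also $\mu$-strongly convex, then $\dot\Delta\le-\nu\sqrt{2\mu\Delta}$. So $\Delta$ vanishes by time $\nu^{-1}\sqrt{2\Delta(0)/\mu}$. ∎

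## Appendix B. Additional Details for Section 5

### B.1 Anti-concentration

Let $p(y)$ be a $\rho\times\rho$ minor of $Ay$ that is not identically zero. It is homogeneous of degree $\rho$. Let $\mathcal Z\subset\mathbb C^k$ be its zero set. We need a tube estimate of a standard kind (compare [19]).

**Lemma B.1.** For all $y_*\in\mathbb R^k$ and $u>0$, we have $\mathbb P\big(\operatorname{dist}(y_*+\xi_0,\mathcal Z)\le u\big)\le Cu$.

**Proof.** Choose finitely many real unit vectors $h_l$ such that no nonzero homogeneous polynomial of degree between $1$ and $\rho$ vanishes at all of them.

Suppose that $p(y)\ne0$ and $\operatorname{dist}(y,\mathcal Z)\le u$. Expand $p(y+uz)/p(y)=1+\sum_{j=1}^\rho q_j(z)$ into homogeneous parts. This polynomial has a zero in the complex unit ball, so some $|q_j|$ reaches $1/\rho$ there. By equivalence of norms, $|q_j(h_l)|\ge1/C$ for some $j$ and $l$.

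Up to sign, $q_j(h_l)$ is an elementary symmetric function of the reciprocal roots of $x\mapsto p(y+uxh_l)$. This polynomial therefore has a root of modulus at most $C$. So, on the line through $y$ parallel to $h_l$, the point $y$ lies within $Cu$ of the real part of one of at most $\rho$ roots of $p$. Conditionally on the line, the Gaussian has uniformly bounded density. Sum over $l$. ∎

We also use the following elementary bound. Suppose that $d,\Gamma\ge0$ satisfy $\mathbb P(d\le u\mid\Gamma)\le Cu$ for all $u>0$, and that $\mathbb E\Gamma\le CJ$ with $J\ge1$. For $\sigma\ge2$,
$$\mathbb E\min\Big\{1,\frac\Gamma{\sigma d}\Big\}\le\frac1\sigma+\int_{1/\sigma}^1\frac{C\,\mathbb E\Gamma}{\sigma u}\,du\le CJ\frac{\log\sigma}\sigma . \tag{13}$$

### B.2 Proof of Theorem 5.1

With the recursion (2), write $M_t=\sigma Ay_t+R_t$, where
$$y_t=\beta_ty_{t-1}+\frac\lambda\sigma c(X_t)+\xi_t,\qquad R_t=\beta_tR_{t-1}+\nabla g(X_t)+\sigma_0Z_t . \tag{14}$$
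For $t<T$ we have $\mathbb E|R_t|\le CJ$. Conditionally on the past and on $Z_t$, the matrix $R_t$ is fixed and $y_t$ is a translate of $\xi_t$. In particular, $Y_t=Ay_t$ is almost surely regular. Lemma A.1 gives
$$U_t-\operatorname{msign}Y_t-E_t\in\mathcal F,\qquad|E_t|\le\frac{4|R_t|}{\sigma s_\rho(Y_t)} . \tag{15}$$

**Part (i).** Write $Y\in H$ as $\sum_is_iO_i$, where the $s_i>0$ are its distinct singular values and the $O_i$ are the corresponding partial isometries. Iterating $Y\mapsto YY^\top Y$ and normalizing converges to $O_1$, so $O_1\in H$. Subtracting $s_1O_1$ and repeating shows that every $O_i$ lies in $H$.

This has two consequences. First, $\operatorname{msign}Y_t\in H$, so (15) gives
$$|\operatorname{Proj}_{\mathcal S}U_t|\le C\min\Big\{1,\frac{|R_t|}{\sigma s_\rho(Y_t)}\Big\}.$$
Second, deleting the last term $s_iO_i$ from $Y_t$ leaves a matrix in $H$ of rank less than $\rho$. Hence $\operatorname{dist}(y_t,\mathcal Z)\le Cs_\rho(Y_t)$.

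Lemma B.1 and (13) now give $\mathbb E|\operatorname{Proj}_{\mathcal S}U_t|\le CJ\log\sigma/\sigma$. Multiply by $\bar\eta$ and sum over $t<T$.

**Part (ii).** Put $L=\log\lambda$. Call step $t$ *good* if
$$|\xi_t|+|Z_t|\le L\qquad\text{and}\qquad\operatorname{dist}(y_t,\mathcal Z)\ge\frac1{TL} .$$
By Gaussian tails and Lemma B.1, all $T$ steps are good with probability $1-o(1)$. While all steps so far are good, $|c(X_t)|\le CT$, $|y_t|\le CT^2L$ and $|R_t|\le CTL$.

Factor $p$ along a fixed unit direction $h$ with $p(h)\ne0$. A minor of order $\rho$ is at most the product of the top $\rho$ singular values, so
$$|p(h)|\operatorname{dist}(y,\mathcal Z)^\rho\le|p(y)|\le C\,s_\rho(Ay)\,|y|^{\rho-1}.$$
By (15), the sum of $|E_t|$ over any initial run of good steps is at most
$$\Delta=CT^{3\rho}L^{2\rho}/\lambda .$$

The comparison run has $\hat M_t=\lambda A\hat y_t$, with $\hat y_t$ defined as in (14). At each step, couple $y_t$ and $\hat y_t$ maximally given the past.

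Suppose that all steps $j<t$ are good and have $y_j=\hat y_j$. Then (15) shows that $X_t-\hat X_t$ is within $\Delta$ of $\mathcal F$. Since $\mathcal F\perp H$, the conditional means of $y_t$ and $\hat y_t$ differ by
$$|c(X_t)-c(\hat X_t)|\le C\Delta .$$
Both have covariance $\Sigma$, so the coupling fails at this step with probability at most $C\Delta$.

Thus, except with probability $o(1)+CT\Delta$, the slow components of the two runs differ by at most $\Delta$ throughout. Finally, $T\Delta\le C\lambda^{-1/(3\rho+2)}L^{2\rho}\to0$. ∎

## Appendix C. Additional Details for Section 6

### C.1 Proof of Theorem 6.1

Fix an entry $\alpha$. The following approximations hold in expected $\|\cdot\|_{\beta_2}$-norm, uniformly for $t\ge\varepsilon^{-1/2}$.

- If $\alpha$ is not free, (7) and Lemma A.2 show that its history divided by $\sigma$ is within $o(1)$ of $\big((A\xi_{t-j})_\alpha\big)_j$. By symmetry, $\Psi$ has mean zero on this sequence.
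- If $\alpha$ is free, its history is within $o(1)$ of $\big(\partial_\alpha g(X_t)+\sigma_0(Z_{t-j})_\alpha\big)_j$. With $X_t$ replaced by a fixed $X$, the mean of $\Psi$ on this sequence is $\psi(\partial_\alpha g(X)/\sigma_0)$.

Let $D$ be plus or minus the matrix unit at $\alpha$. For fixed $X$, let $\varphi_r$ be the supremum of $\pm\Psi$ over the open ball of radius $r$ around the relevant sequence. That sequence is almost surely nonzero. By (6), $\mathbb E\varphi_r$ tends to plus or minus the stated mean as $r\to0$.

Hence Lemma A.3 applies with both signs, and Step 3 of the proof of Theorem 4.3 gives (3). The limiting velocity is supported on free entries, so it is orthogonal to $H$, and freezing is excluded as before. ∎

### C.2 Proof of Theorem 6.2

**Part (i).** It suffices to choose $\tau_*$ so that the success probability tends to one along every sequence with $\varepsilon\to0$.

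The minimizer of $g$ on $\mathcal F$ is $x_\infty=\operatorname{Proj}_{\mathcal F}X^\star$. By the proof of Corollary 4.4, after a sufficiently large fixed time every solution of (1) lies in the compact set
$$\mathcal C=\{x\in\mathcal F:|x-x_\infty|\le\delta/3\}.$$
Take $\tau_*$ at least this large. By Theorem 4.3, the iterate at the switch has distance $o_{\mathbb P}(1)$ from $\mathcal C$ and satisfies $\lambda c(X)/\sigma=o_{\mathbb P}(1)$.

Theorem 6.1 holds for every sequence of starting points that converges to a point of $\mathcal C$ with $\lambda c/\sigma\to0$. By compactness and conditioning on the state at the switch, Adam therefore stays within $o_{\mathbb P}(1)$ of a solution of (3) started in $\mathcal C$.

Along such a solution only the free entries move. As long as they are at distance at least $\delta/3$ from those of $X^\star$, the value of $g$ decreases at a rate bounded below uniformly over $\mathcal C$. That distance is nonincreasing, because $g$ is an increasing function of it. Moreover, $X^\star-x_\infty$ is supported on the free entries. After enlarging $\tau_*$, the output thus satisfies
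$$|X-X^\star|\le2\delta/3+o_{\mathbb P}(1).$$
The excess river loss is at most $|X-X^\star|^2/2$, and the hill loss is $o_{\mathbb P}(\sigma^2/\lambda)$.

**Part (ii), spectral optimizers.** Use the decomposition (14) and suppress the index $t$. Write
$$Y=Ay=\begin{pmatrix}y_1&0\\0&B\end{pmatrix},\qquad B=\begin{pmatrix}y_2&y_3\\y_2&y_3\end{pmatrix},\qquad U=\begin{pmatrix}*&h^\top\\h'&*\end{pmatrix}.$$
Whatever the weights $f_i$, both $UM^\top$ and $M^\top U$ are symmetric. Since $M=\sigma Y+R$ and $\|U\|\le1$, their off-diagonal blocks give
$$|y_1h'-Bh|\le2|R|/\sigma,\qquad|y_1h-B^\top h'|\le2|R|/\sigma .$$
Let $d$ be the distance from $y_1$ to the spectrum of the symmetric matrix $\left(\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right)$. The two inequalities imply
$$|U_{12}|\le\min\Big\{1,\frac{4|R|}{\sigma d}\Big\}.$$
Conditionally on the past, $Z_t$ and $B$, the variable $y_1$ is Gaussian with variance one. Hence $d$ satisfies the hypothesis of (13), and $\mathbb E|U_{12}|\le CJ\log\sigma/\sigma$.

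An iterate within $1/2$ of $X^\star$ has $X_{12}\ge1/2$. Reaching one requires $\bar\eta\sum_{t<T}|(U_t)_{12}|\ge1/2$. Markov's inequality proves the bound.

**Part (ii), Adam.** Entries $(2,2)$ and $(3,2)$ receive the same hill force and the same hill noise. Their histories differ only through $\nabla g$ and the matrices $Z_j$. Let $\Gamma$ be the $\|\cdot\|_{\beta_2}$-norm of this difference. Then $\mathbb E\Gamma\le C$, and $\Gamma$ is determined by the past and $Z_t$.

The history of entry $(2,2)$ has norm at least $\sqrt{1-\beta_2}\,\sigma d$, where $d=|(G_t)_{22}|/\sigma$. Conditionally on the past and $Z_t$, this $d$ is the absolute value of a Gaussian with variance one. By (6) and (13),
$$\mathbb E\big|(U_t)_{22}-(U_t)_{32}\big|\le C\frac{\log\sigma}\sigma .$$
An iterate within $1/2$ of $X^\star$ has $X_{22}-X_{32}>1$, while this difference starts at zero. Summing over $t<T$ and applying Markov's inequality completes the proof. ∎
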